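\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Minimal control time with dynamic boundary conditions]
{The minimal null control time for the heat equation with dynamic boundary conditions on a class of analytic planar domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the heat equation with dynamic boundary conditions and no surface diffusion in an analytic Jordan domain. We assume that the derivative of the arc length with respect to the conformal angle continues holomorphically to a strip, takes its values in a sector, and is H\"older continuous but uniformly irregular on the edges of the strip. We prove that the minimal time of null controllability is then the largest imaginary part of the complexified arc length. This time is positive and finite, and it is the same for every open control region, however small, lying outside an explicit boundary collar. It is also the minimal time for control by a sequence of impulses. Every analytic Jordan domain has arbitrarily small analytic perturbations that satisfy the assumptions, and every positive number is the minimal time of some convex domain.
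\end{abstract}

\maketitle

\section{Introduction and main results}

Dynamic boundary conditions describe a conductor whose surface stores heat, for instance through a thin coating of large heat capacity. The flux leaving the body then equals the rate at which the coating warms up. If the coating does not conduct along the surface, one obtains the controlled system
\begin{equation}\label{sys}
\begin{cases}
\partial_t\psi-\Delta\psi=\mathbf 1_\omega h & \text{in }\Omega\times(0,T),\\
\partial_t\psi_\Gamma+\partial_\nu\psi=0,\qquad \psi_\Gamma=\psi_{|\Gamma} & \text{on }\Gamma\times(0,T),\\
(\psi,\psi_\Gamma)(0)=\Psi^0\in\mathbb L^2:=L^2(\Omega)\times L^2(\Gamma).
\end{cases}
\end{equation}
Here $\Omega$ is a bounded domain with boundary $\Gamma$ and outward normal $\nu$, the set $\omega\subset\Omega$ is open and nonempty, and $h\in L^2(\omega\times(0,T))$. We write $\Psi=(\psi,\psi_\Gamma)$. In the \emph{impulsive} version of \eqref{sys}, the source is replaced by jumps at a sequence of instants $t_i\in(0,T)$:
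\begin{equation}\label{imp}
\Psi(t_i)=\Psi(t_i^-)+(\mathbf 1_\omega h_i,0),\qquad \sum_i\|h_i\|_{L^2(\omega)}<\infty .
\end{equation}
Either system is \emph{null controllable at time $T$} if every $\Psi^0$ can be steered to $\Psi(T)=0$.

Suppose first that a term $-\delta\Delta_\Gamma\psi_\Gamma$ with $\delta>0$ is added to the boundary equation. Then null controllability holds at every time, by the Carleman estimate of Maniar, Meyries and Schnaubelt \cite{MMS}. Impulse controls for that model were studied by logarithmic convexity in \cite{CGMZ2,CGMZ3}. For $\delta=0$, Chorfi, El Guermai, Maniar and Zouhair \cite{CGMZ1} proved a logarithmic convexity estimate and impulse approximate controllability on an interval. They pointed out that observability estimates were lacking in higher dimension, and proposed the study of infinitely many impulses. The null controllability of \eqref{sys} in dimension at least two is Open problem 4.1 of the survey \cite{CM}, where a positive answer is expected.

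The difficulty comes from modes concentrated on $\Gamma$, which resemble Steklov eigenfunctions. Along the boundary they evolve essentially by the half-heat equation. On the circle, that equation is not null controllable at any time from a proper closed arc, as Koenig \cite{Ko} showed. Moreover, when $\Gamma$ is analytic, a Steklov eigenfunction with eigenvalue $\mu$ is $O(\e^{-c\mu})$ in the interior \cite{PST,GT}. The cost of observing such a mode is therefore of the same order as its dissipation. One must expect a waiting time, and the iteration of Lebeau and Robbiano \cite{LR} is not available. The question is whether a small region can control the system in any finite time, and if so, in what time. We answer it for a class of analytic planar domains.

Throughout the paper, $\Omega\subset\C$ is a Jordan domain with real-analytic boundary, $\D_r=\{|z|<r\}$, $\D=\D_1$, and $\Phi:\D\to\Omega$ is a conformal map. The \emph{boundary density} and the arc length are
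\[
\rho(\theta)=|\Phi'(\e^{\ii\theta})|,\qquad \ell(\theta)=\int_0^\theta\rho .
\]
We fix $a>0$, set $\mathbb S_a=\{\theta\in\C:|\Im\theta|<a\}$, and consider three assumptions.
\begin{itemize}
\item[(H1)] $\rho$ extends holomorphically to $\mathbb S_a$ and continuously to $\overline{\mathbb S_a}$, and $|\Im\rho|<\Re\rho$ on $\overline{\mathbb S_a}$.
\item[(H2)] The function $b(\theta):=\rho(\theta-\ii a)=\sum_{j\in\mathbb Z}b_j\e^{\ii j\theta}$ belongs to the H\"older class $C^\sigma$ for some noninteger $\sigma>1$.
\item[(H3)] There are $\gamma\in(0,1)$ and $\xi_*>0$ such that, for all $\theta\in\R$ and $\xi\ge\xi_*$, some $\eta\in[\xi,\xi+\xi^\gamma]$ satisfies
\[
\Big|\sum_{j\in\mathbb Z}b_j\,\e^{\ii j\theta}\,\e^{-(j-\eta)^2/\eta^{3/2}}\Big|\ge\eta^{-\sigma-1/5}.
\]
\end{itemize}
Assumption (H3) says that at no point and in no frequency range is $b$ much smoother than (H2) requires. In particular, $\rho$ cannot be continued across any part of the edges of the strip. We define the \emph{core} of $\Omega$ and a critical time by
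\begin{equation}\label{Tstar}
\Omega_a=\Phi(\D_{\e^{-a}}),\qquad
T_*=\sup_{\mathbb S_a}|\Im\ell|=\max_{\theta\in\R}\int_0^a\Re\rho(\theta-\ii y)\dd y .
\end{equation}

Our main result is the following. It is proved in Section \ref{sec4}.

\begin{theorem}\label{main}
\leavevmode
\begin{itemize}
\item[(i)] Assume {\rm(H1)--(H3)} and $\omega\cap\Omega_a\ne\emptyset$. There are $\beta=\beta(\sigma,\gamma)>0$ and $C>0$ such that the following holds for every $T>T_*$. System \eqref{sys} is null controllable at time $T$, and so is the impulsive system with the instants $t_i=T-i^{-\beta/2}$ that lie in $(0,T)$. The controls can be chosen so that $\|h\|_{L^2(\omega\times(0,T))}$ and $\sum_i\|h_i\|_{L^2(\omega)}$ are at most
\[
\exp\big(C+C(T-T_*)^{-1/\beta}\big)\,\|\Psi^0\|_{\mathbb L^2}.
\]
\item[(ii)] Assume {\rm(H1)} and $\omega\subset\Omega_a$. If $T<T_*$, then neither \eqref{sys} nor the impulsive system, with any instants, is null controllable at time $T$.
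\end{itemize}
Thus, under {\rm(H1)--(H3)}, every nonempty open subset of $\Omega_a$ has minimal null control time $T_*$.
\end{theorem}

The second result provides such domains near every analytic Jordan domain.

\begin{theorem}\label{examples}
Let $\rho_0$ be the boundary density of an analytic Jordan domain $\Phi_0(\D)$. Suppose that $\rho_0$ satisfies {\rm(H1)} in a strip wider than $\mathbb S_a$; this is true for all small $a$, and for all $a$ if $\Phi_0(z)=z$. Consider
\begin{align}
\rho(\theta)&=\rho_0(\theta)+\varepsilon\sum_{k\ge1}k^{-10}\e^{-ak^6}\cos(k^6\theta),\label{gap}\\
\rho(\theta)&=\rho_0(\theta)+\varepsilon\sum_{j\ge1}j^{-2}\e^{-aj}\cos(j\theta+\vartheta_j),\label{random}
\end{align}
where the $\vartheta_j$ are independent and uniform on $[0,2\pi]$. For all small $\varepsilon>0$, both functions are boundary densities of analytic Jordan domains, whose conformal maps tend to $\Phi_0$ near $\overline\D$ as $\varepsilon\to0$. Assumptions {\rm(H1)--(H3)} hold for \eqref{gap}, and almost surely for \eqref{random}.

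For \eqref{gap} with $\Phi_0(z)=z$, the domain is convex and
\begin{equation}\label{explicit}
T_*=a+\frac\varepsilon2\sum_{k\ge1}k^{-16}\big(1-\e^{-2ak^6}\big).
\end{equation}
Every positive number is obtained in this way.
\end{theorem}

\begin{remark}
\leavevmode
\begin{itemize}
\item Assumption (H3) cannot be dropped. The unit disc satisfies (H1) and (H2) for every $a$. By (ii), control from $\D_r$ requires a time at least $\log(1/r)$, which is unbounded as $r\to0$. After the arbitrarily small perturbation \eqref{gap}, the single time \eqref{explicit} is critical for all open subsets of the core.
\item Positive minimal times are known for degenerate equations such as the Grushin equation \cite{BCG,DK}, where they depend on the position of the control region. Here the coefficients are constant, and the time is determined by the complex singularities of the boundary curve.
\end{itemize}
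\end{remark}

Let us describe the proof. We measure solutions in a very weak norm $\|\cdot\|_*$, in which the $j$-th angular Fourier mode has weight about $\e^{-a|j|}$. The semigroup needs the time $T_*$ to pass from this norm to $\mathbb L^2$. On the other hand, we show that the weak norm is observable in arbitrarily short time. The generator is not self-adjoint for this norm, so we do not cut the solution into spectral blocks. Instead, if observability fails, we select a complex time at which the solution is a quasimode with almost no low angular frequencies. The boundary condition multiplies this quasimode by $\overline b$, and (H3) forces the product to contain low frequencies. This gives a contradiction.

The transfer from high to low Fourier modes was exploited for individual Steklov eigenfunctions by Bruno and Galkowski \cite{BG}; see also \cite{GW} for lower bounds produced by a corner. The selection of a complex time is inspired by the Wiman--Valiron method \cite{Ha}. A different link between quasimodes and parabolic controllability is developed in \cite{DM}. The continuation of eigenfunctions by a hyperbolic equation is classical \cite[Chapter 16]{Ga}, and Volterra equations were used for a similar purpose in \cite{TZ}.

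Section \ref{sec2} contains the functional setting and the basic properties of the weak norm. The observability estimate is proved in Section \ref{sec3}, and the minimal time is computed in Section \ref{sec4}. Section \ref{sec5} treats the examples, and Section \ref{sec6} lists the questions left open.

\section{Wellposedness and weighted estimates}\label{sec2}

\subsection{The semigroup}
We use complex scalars and denote the inner product and norm of $\mathbb L^2$ by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Let $L\ge0$ be the self-adjoint operator associated with the closed form $\int_\Omega\nabla v\cdot\nabla\overline w$ on $\{(v,v_{|\Gamma}):v\in H^1(\Omega)\}$. The mild solutions of \eqref{sys} and of its impulsive version satisfy, respectively,
\begin{equation}\label{duhamel}
\begin{aligned}
\Psi(T)&=\e^{-TL}\Psi^0+\int_0^T\e^{-(T-t)L}(\mathbf 1_\omega h(t),0)\dd t,\\
\Psi(T)&=\e^{-TL}\Psi^0+\sum_i\e^{-(T-t_i)L}(\mathbf 1_\omega h_i,0).
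\end{aligned}
\end{equation}
There is a real orthonormal basis of eigenfunctions $\phi_l$, with eigenvalues $\mu_l\ge0$. They solve $-\Delta\phi_l=\mu_l\phi_l$ in $\Omega$ and $\partial_\nu\phi_l=\mu_l\phi_l$ on $\Gamma$, so they are real-analytic on $\overline\Omega$ \cite[Chapter 6]{Mo}. We only need the rough bounds
\begin{equation}\label{rough}
\|\phi_l\|_{C^1(\overline\Omega)}\le C(1+\mu_l)^3,\qquad \#\{l:\mu_l\le\lambda\}\le C(1+\lambda)^2 .
\end{equation}
The first follows from $H^3$ regularity for the Neumann problem. For the second, the trace inequality gives $\|v\|_{H^1(\Omega)}\le C(1+\lambda)\|v\|_{L^2(\Omega)}$ on the span of the eigenfunctions concerned, and one compares with the Neumann eigenvalues.

Let $\mathcal E$ be the space of finite linear combinations of the $\phi_l$. It is dense in the form domain, and $\e^{-tL}v$ is entire in $t$ for $v\in\mathcal E$. We identify $v$ with $v\circ\Phi$ and use polar coordinates $(r,\theta)$, with $\theta\in\T=\R/2\pi\mathbb Z$. Setting $m=|\Phi'|^2$, we have
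\begin{equation}\label{disc}
-\Delta v=m\,Lv\ \text{ in }\D,\qquad \partial_rv=\rho\,Lv\ \text{ at }r=1,\qquad
\langle v,w\rangle=\int_\D m\,v\overline w+\int_\T\rho\,v\overline w .
\end{equation}

\subsection{The weak norm}
In the rest of this section we assume (H1) and (H2). Let $D=-\ii\partial_\theta$, and write $\|\cdot\|_\T$ for the norm of $L^2(\T)$. We denote by $Q_n$ and $P_n$ the projections on the frequencies $|j|\le n$ and $j>n$, respectively. Define
\[
S=(\cosh 2aD)^{-1/2},\qquad \|v\|_*=\|Sv\|_{H^1(\D)},
\]
where $S$ acts on each circle. It is a contraction of $L^2(\T)$ and a convolution in $\theta$, so it commutes with $\Delta$ and $\partial_r$. For a function $p$ on $\T$, we put $\widetilde p=SpS^{-1}$.

\begin{lemma}\label{mult}
Let $p=\rho$, or $p=m(r,\cdot)$ with $0\le r\le1$. Then $p$ is bounded and holomorphic in $\mathbb S_a$, and the following hold uniformly in $r$, in $n\ge1$ and in $g\in L^2(\T)$.
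\begin{itemize}
\item[(a)] The operators $\widetilde p$ and $\e^{-y|D|}p\,\e^{y|D|}$, $0\le y\le a$, are uniformly bounded on $L^2(\T)$, and $\Re\int_\T(\widetilde pg)\overline g\ge c\|g\|_\T^2$.
\item[(b)] $\|Q_n\widetilde pg\|_\T\le C\|Q_{2n}g\|_\T+Cn^{-\sigma}\|g\|_\T$.
\item[(c)] $\|P_{n/4}(\widetilde\rho g-\overline b\,P_ng)\|_\T\le C\|Q_ng\|_\T+C\e^{-an/2}\|g\|_\T$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $H=\log\Phi'$. Since $\Re H=\log\rho$ on the unit circle, $H$ is holomorphic in $\D_{\e^a}$, with boundary values $2P_0(\log b)$ up to a constant. These belong to $C^\sigma$ by Privalov's theorem. For $z=r\e^{\ii\theta}$ and $|y|\le a$, the extension of $m$ is
\[
m(r,\theta-\ii y)=\exp\big(H(\e^yz)+\overline{H(\e^{-y}z)}\big).
\]
Its argument is harmonic in $z$ and equals $2\arg\rho(\theta-\ii y)$ when $r=1$. By (H1) and the maximum principle, $\Re m\ge c>0$. Also, the functions $m(r,\cdot\pm\ii a)$ are bounded in $C^\sigma$.

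If $F=Sg$, Parseval's identity gives
\[
\|g\|_\T^2=\frac12\sum_\pm\int_\T|F(\theta\pm\ii a)|^2\dd\theta .
\]
Thus $S^{-1}pS$ is unitarily equivalent to multiplication by $p$ on the Hardy space of the strip. Its norm is at most $\sup_{\mathbb S_a}|p|$ and its real part is at least $\inf_{\mathbb S_a}\Re p$. Since $p$ is real on $\R$, its adjoint is $\widetilde p$. The same argument works with $y$ in place of $a$, and $(\cosh 2yj)^{-1/2}$ lies between $\e^{-y|j|}$ and $\sqrt2\,\e^{-y|j|}$. This proves (a).

A smooth even Fourier cutoff gives $p=p^\flat+p^\sharp$, where $p^\flat$ has frequencies in $[-n,n]$ and $\sup_{\mathbb S_a}|p^\sharp|\le Cn^{-\sigma}$. Applying the preceding norm bound to both parts gives (b).

On positive frequencies, $S=\sqrt2\,\e^{-aD}(1+\e^{-4aD})^{-1/2}$. Moreover, $\e^{-aD}\rho\,\e^{aD}$ is multiplication by $\rho(\cdot+\ii a)=\overline b$. Hence $P_{n/4}(\widetilde\rho-\overline b)P_n$ has norm $O(\e^{-an})$. For $k<0<j$, the matrix entry $\widetilde\rho_{jk}$ has modulus at most $\sqrt2\,|b_{j-k}|\e^{-2aj}$. So the restriction of $P_{n/4}\widetilde\rho$ to negative frequencies has Hilbert--Schmidt norm $O(\e^{-an/2})$. This proves (c).
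\end{proof}

\begin{lemma}\label{sector}
There are $\alpha_0\in(0,\pi/2)$ and $C>0$ such that $\|\e^{-tL}v\|_*\le\e^{C|t|}\|v\|_*$ for all $v\in\mathcal E$ and $|\arg t|\le\alpha_0$.
\end{lemma}

\begin{proof}
Let $U(t)=S\e^{-tL}v$. By \eqref{disc}, $\Delta U=\widetilde m\,\partial_tU$ in $\D$ and $\partial_rU=-\widetilde\rho\,\partial_tU$ at $r=1$. Along the ray $t=s\e^{\ii\alpha}$, Green's formula and Lemma \ref{mult}(a) give, for small $|\alpha|$,
\begin{align*}
\frac12\frac{\mathrm d}{\mathrm ds}\|\nabla U\|_{L^2(\D)}^2
&=-\Re\Big[\e^{-\ii\alpha}\Big(\int_\D(\widetilde m\,\partial_tU)\overline{\partial_tU}+\int_\T(\widetilde\rho\,\partial_tU)\overline{\partial_tU}\Big)\Big]\\
&\le-c\|\partial_tU\|_{L^2(\D)}^2 .
\end{align*}
We add the inequality $\frac12\frac{\mathrm d}{\mathrm ds}\|U\|_{L^2(\D)}^2\le c\|\partial_tU\|_{L^2(\D)}^2+C\|U\|_{L^2(\D)}^2$ and apply Gronwall's lemma.
\end{proof}

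The next lemma shows that the weak norm controls the solution itself inside the core.

\begin{lemma}\label{interior}
Let $0<r_1<\e^{-a}$. There is $C>0$ such that, for $v\in\mathcal E$ and $0<R\le1$,
\[
\|v\|_{L^2(\D_{r_1})}\le C\e^{C/R}\sup_{|t|\le R}\|\e^{-tL}v\|_* .
\]
\end{lemma}

\begin{proof}
Set $\kappa=a/\log(1/r_1)<1$ and $y(r)=\max(a+\kappa\log r,0)$. Let $\mathcal W$ act on the circle of radius $r$ as $\e^{-y(r)|D|}$. It is the identity on $\D_{r_1}$. Write $v=v^h+v^0$, where $v^h$ is harmonic and $v^0$ vanishes at $r=1$. Since $r\e^{-y(r)}\le\e^{-a}$, the trace theorem gives $\|\mathcal Wv^h\|_{L^2(\D)}\le C\|v\|_*$.

For the $j$-th Fourier mode and $w=\e^{-y(r)|j|}$, Agmon's identity reads
\begin{align*}
\Re\int_0^1(-\Delta v^0)_j\,w^2\,\overline{v^0_j}\,r\dd r
&=\int_0^1\Big(|(wv_j^0)'|^2+j^2\big(r^{-2}-y'(r)^2\big)|wv^0_j|^2\Big)r\dd r\\
&\ge(1-\kappa^2)j^2\int_0^1|wv_j^0|^2\,r\dd r .
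\end{align*}
We use this for $|j|>n$, together with $-\Delta v^0=mLv$ and Lemma \ref{mult}(a). The modes $|j|\le n$ of $v$ have total norm at most $\e^{an}\|v\|_*$. Hence, for every $n>0$,
\[
\|\mathcal Wv\|_{L^2(\D)}\le C_1n^{-2}\|\mathcal WLv\|_{L^2(\D)}+C\e^{an}\|v\|_* .
\]
Normalize the supremum in the statement to be $1$, so that $\|L^kv\|_*\le k!\,R^{-k}$. Apply the last inequality to $L^kv$ with $n^2=2C_1(k+1)/R$. The numbers $A_k=(R/2)^k\|\mathcal WL^kv\|_{L^2(\D)}/k!$ then satisfy
\[
A_k\le A_{k+1}+C2^{-k}\e^{C\sqrt{(k+1)/R}} .
\]
Since $v\in\mathcal E$, we have $A_k\to0$. Summation gives $A_0\le C\e^{C/R}$.
\end{proof}

\section{Observability estimate in the weak norm}\label{sec3}

In this section we assume (H1)--(H3) and $\omega\cap\Omega_a\ne\emptyset$. We fix $\beta>0$ such that
\begin{equation}\label{beta}
(2\sigma+5)\beta<\frac1{20},\qquad \gamma(1+\beta)<1-\beta,
\end{equation}
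and we set $\tau_i=i^{-\beta/2}$ for $i\ge1$.

\begin{proposition}\label{obs}
There is $T_0\in(0,1/2)$ such that, for $0<T\le T_0$ and $u^0\in\mathcal E$,
\begin{equation}\label{obsineq}
\|\e^{-TL}u^0\|_*\le\exp\big(T^{-1/\beta}\big)\sup_{\tau_i\le2T}\ \frac1i\,\|\e^{-\tau_iL}u^0\|_{L^2(\omega)} .
\end{equation}
\end{proposition}

\begin{proof}
After shrinking $\omega$, we may assume that $\omega\Subset\Phi(\D_{r_1})$ for some $r_1<\e^{-a}$. Let $u(t)=\e^{-tL}u^0$ violate \eqref{obsineq}. We reach a contradiction in seven steps, provided that $T_0$ is small. No constant below depends on $u$ or $T$.

\medskip
\noindent\textbf{Step 1. Choice of a real time.}
The function $\exp(-t^{-1/\beta})\|u(t)\|_*$ tends to zero as $t\to0^+$, so it attains its maximum over $(0,T]$ at some $t_1$. Put $M=t_1^{-1/\beta}$ and normalize $\|u(t_1)\|_*=1$. Since $M\ge T_0^{-1/\beta}$, we may take $M$ as large as we wish. The failure of \eqref{obsineq} gives
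\begin{equation}\label{nodes}
\|u(\tau_i)\|_{L^2(\omega)}\le i\,\e^{-M}\le CM^2\e^{-M}\qquad\text{whenever } t_1/2\le\tau_i\le2t_1 .
\end{equation}
Consecutive instants in this range are at distance $O(t_1M^{-2})$.

Let $\kappa\in(0,1/40]$ be a constant, to be fixed in Step 2. Define $\kappa'$ by $(1-\kappa')^{-1/\beta}=1+\kappa$. By maximality, $\|u((1-\kappa')t_1)\|_*\le\e^{\kappa M}$. Set $R=\kappa't_1\sin(\alpha_0)/32$, so that $R\asymp M^{-\beta}$. Lemmas \ref{sector} and \ref{interior} yield, for large $M$,
\begin{equation}\label{apriori}
\begin{aligned}
\|u(t)\|_*&\le C\e^{\kappa M}&&\text{for }|t-t_1|\le32R,\\
\|u(t)\|_{L^2(\D_{r_1})}&\le\e^{2\kappa M}&&\text{for }|t-t_1|\le16R .
\end{aligned}
\end{equation}

\medskip
\noindent\textbf{Step 2. Smallness near the centre of the disc.}
Choose $N=\lceil M/10\rceil$ of the instants $\tau_i$ in $[t_1-R,t_1+R]$, at mutual distance at least $R/N$, and interpolate $u$ at these nodes. For $|t-t_1|\le R$, the sum of the moduli of the Lagrange polynomials is at most $(4N)^{N-1}/(N-1)!\le(4\e)^N$. We estimate the remainder by Hermite's formula on the circle of radius $16R$. By \eqref{nodes} and \eqref{apriori},
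\[
\|u(t)\|_{L^2(\omega)}\le CM^2(4\e)^N\e^{-M}+C(2/15)^N\e^{2\kappa M}\le\e^{-M/10},\qquad|t-t_1|\le R .
\]
For such $t$, the function $Y(\cdot,s)=\sum_ks^{2k}L^ku(t)/(2k)!$ is harmonic in $\Omega\times\R$. By Cauchy's inequalities, its $L^2$ norm on $\mathcal O=\Phi(\D_{r_1})\times(-1,1)$ is at most $C\e^{1/R+2\kappa M}\le\e^{3\kappa M}$.

Let $r_0=r_1/2$. Interior estimates for harmonic functions and propagation of smallness for real-analytic functions \cite{Ve} give
\[
\|Y(\cdot,0)\|_{L^2(\Phi(\D_{r_0}))}\le C\|Y(\cdot,0)\|_{L^2(\omega)}^{\kappa_0}\|Y\|_{L^2(\mathcal O)}^{1-\kappa_0},
\]
where $C$ and $\kappa_0\in(0,1)$ depend only on the sets involved. We fix $\kappa=\kappa_0/60$ and obtain
\begin{equation}\label{centre}
\|u(t)\|_{L^2(\D_{r_0})}\le\e^{-cM},\qquad|t-t_1|\le R .
\end{equation}

\medskip
\noindent\textbf{Step 3. Choice of a complex time.}
Define
\[
W=\frac{\sqrt{8M}}R\asymp M^{1/2+\beta},\qquad \Lambda=\frac{80M}R\asymp M^{1+\beta}.
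\]
On the disc $|t-t_1|\le R$, consider the function $\|u(t)\|_*\exp(-W^2|t-t_1|^2)$. It equals $1$ at the centre and is less than $1$ for $|t-t_1|\ge R/2$. So it attains its maximum at a point $t_0$ with $|t_0-t_1|<R/2$ and $\|u(t_0)\|_*\ge1$. Put
\[
v=\frac{u(t_0)}{\|u(t_0)\|_*},\qquad E=-2W^2\,\overline{(t_0-t_1)} .
\]
Then $|E|\le\Lambda/10$, and maximality gives
\[
\|\e^{-t(L-E)}v\|_*\le\e^{W^2|t|^2},\qquad|t|\le R/2 .
\]
Cauchy's inequalities on $|t|=1/W$ show that $\|(L-E)^kv\|_*\le CW^k$ for $k=1,2$. Therefore
\begin{equation}\label{quasi}
\|v\|_*=1,\qquad\|(L-E)Lv\|_*\le C\Lambda W .
\end{equation}
For $1\le k\le4M$, the circle $|t|=10k/\Lambda$ has radius at most $R/2$, and $\|\e^{-tL}v\|_*\le\e^{3k/2}$ on it. We apply Cauchy's inequalities on this circle, and also to \eqref{centre} on the circle $|t-t_0|=R/2$. This gives
\begin{equation}\label{powers}
\|(L/\Lambda)^kv\|_*\le2^{-k},\qquad\|(L/\Lambda)^kv\|_{L^2(\D_{r_0})}\le\e^{-cM},\qquad0\le k\le4M .
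\end{equation}

\medskip
\noindent\textbf{Step 4. The function $Sv$ is a boundary layer.}
Let $x=-\log r$, $x_0=-\log r_0$ and $d=M^{-1+\beta}$. We write $O(M^{-\infty})$ for a quantity smaller than every negative power of $M$. Regard $V_k=S(L/\Lambda)^kv$ as a function of $x$ with values in $L^2(\T)$. By \eqref{disc},
\begin{equation}\label{cyl}
V_k''-D^2V_k=-\Lambda\e^{-2x}\,\widetilde m\,V_{k+1},\qquad -V_k'(0)=\Lambda\widetilde\rho\,V_{k+1}(0).
\end{equation}
Let $V=(V_0,\dots,V_{\lfloor M\rfloor})$, with the $\ell^2$ norm in the index. By \eqref{powers}, $V$ and $V'$ are bounded in $L^2(0,x_0+3)$. By \eqref{powers} and Caccioppoli's inequality, both are $O(\e^{-cM})$ in $L^2(x_0+1,x_0+2)$.

We use a Carleman estimate with the weight $\varphi=c_1M(x+x^2)$. For a real function $A$ and a compactly supported scalar function $Z$,
\[
\int|Z'-AZ|^2=\int|Z'|^2+\int(A^2+A')|Z|^2 .
\]
On the $j$-th mode, $\e^\varphi(\partial_x^2-D^2)\e^{-\varphi}$ is the product of the two operators $\partial_x-A$ with $A=\varphi'\pm|j|$. The quantity $A^2+A'$ is at least $(c_1M)^2$ for the first and at least $c_1M$ for the second. Hence, for compactly supported $X$,
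\[
(c_1M)^{3/2}\|\e^\varphi X\|_{L^2}\le\|\e^\varphi(X''-D^2X)\|_{L^2}.
\]
Take $X=\chi V$, where $\chi=1$ on $[d/2,x_0+1]$ and $\chi$ is supported in $[d/4,x_0+2]$. By \eqref{cyl} and \eqref{powers}, the right-hand side is at most
\[
C\Lambda\|\e^\varphi X\|_{L^2}+Cd^{-2}\e^{\varphi(d/2)}+C\e^{\varphi(x_0+2)}\big(\e^{-cM}+\Lambda2^{-M}\big).
\]
The first term is absorbed because $\Lambda=o(M^{3/2})$. The last is bounded if $c_1$ is small. Since $\varphi(d)-\varphi(d/2)\ge c_1M^\beta/2$, we conclude that $V=O(M^{-\infty})$ in $L^2(d,x_0+1)$.

By Caccioppoli's inequality again, there is $x_*\in(2d,3d)$ with
\begin{equation}\label{cauchy}
\|V(x_*)\|_\T+\|V'(x_*)\|_\T=O(M^{-\infty}).
\end{equation}
Integrating the $x$-derivative from $x_*$, and using \eqref{quasi} and \eqref{powers}, we get for $k\le M$
\begin{equation}\label{layer}
\begin{gathered}
\sup_{x\le x_*}\|V_k(x)\|_\T\le C\sqrt d,\qquad\|V_k\|_{L^2(\D)}\le Cd,\\
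\|S(L-E)Lv_{|r=1}\|_\T\le C\sqrt d\,\Lambda W .
\end{gathered}
\end{equation}

\medskip
\noindent\textbf{Step 5. Equations for the trace.}
Let $g=\Lambda V_1(0)$ be the trace of $SLv$, so that $-V_0'(0)=\widetilde\rho g$. Green's formula and \eqref{layer} give
\[
1=\|V_0\|^2_{H^1(\D)}\le C\sqrt d\,\|g\|_\T+C\Lambda d^2 .
\]
Since $\Lambda d^2\le M^{-1/2}$ for large $M$, it follows that $\|g\|_\T\ge cd^{-1/2}$.

Next, set $A_k(n)=\sup_{x\le x_*}\|Q_nV_k(x)\|_\T$. For $1\le n\le1/d$, we apply $Q_n$ to \eqref{cyl} and solve the resulting differential equation from $x_*$. As $nx_*\le3$, Lemma \ref{mult}(b) and \eqref{cauchy} give
\[
A_k(n)+d\,\|Q_nV_k'(0)\|_\T\le C\Lambda d^2\big(A_{k+1}(2n)+n^{-\sigma}\sqrt d\,\big)+O(M^{-\infty}).
\]
From now on, let $J=\lceil2\sigma\rceil+1$ and $n=2^{-J}/d\asymp M^{1-\beta}$. We iterate the last inequality $J$ times and finish with \eqref{layer}. Since $(\Lambda d^2)^{J-1}\le d^\sigma$, its left-hand side is at most $C\Lambda d^{\sigma+5/2}$ for $k=0,1$. Thus $G=g/\|g\|_\T$ satisfies
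\begin{equation}\label{low}
\|Q_nG\|_\T+\|Q_n\widetilde\rho\,G\|_\T\le CM^{4\beta}d^{\sigma+1}.
\end{equation}

The function $Z=V_1'+|D|V_1$ solves $Z'-|D|Z=-\Lambda\e^{-2x}\widetilde mV_2$. Therefore
\[
Z(0)=\e^{-x_*|D|}Z(x_*)+\Lambda\int_0^{x_*}\e^{-x|D|}\e^{-2x}\widetilde mV_2\dd x .
\]
The operator $|D|\e^{-x_*|D|}$ has norm at most $1/d$, so \eqref{cauchy} and \eqref{layer} give $\|Z(0)\|_\T\le C\Lambda d^{3/2}$. On the other hand, by the boundary condition in \eqref{cyl},
\[
\Lambda Z(0)=(|D|-E\widetilde\rho\,)g-\widetilde\rho\,S(L-E)Lv_{|r=1}.
\]
Using \eqref{layer} and $\Lambda d\le W$, we obtain
\begin{equation}\label{firstorder}
\|(|D|-E\widetilde\rho\,)G\|_\T\le CW_1,\qquad W_1:=\Lambda dW\asymp M^{1/2+3\beta}.
\end{equation}

Estimates \eqref{low} and \eqref{firstorder} are unchanged if $(G,E)$ is replaced by $(\overline G,\overline E)$. We may thus assume that $F=P_nG$ satisfies $\|F\|_\T\ge1/2$. Write $b=b^\flat+b^\sharp$, where $b^\flat$ has frequencies in $[-n/4,n/4]$ and $\|b^\sharp\|_\infty\le Cd^\sigma$. The frequencies of $\overline{b^\flat}F$ exceed $3n/4$, so $\|(1-P_{n/4})(\overline bF)\|_\T\le Cd^\sigma$. Lemma \ref{mult}(c) now turns \eqref{low} and \eqref{firstorder} into
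\begin{align}
\|Q_nP_{n/4}(\overline bF)\|_\T&\le CM^{4\beta}d^{\sigma+1},\label{gapF}\\
\|F'-\ii E\,\overline bF\|_\T&\le CW_1,\label{odeF}
\end{align}
where the prime denotes, from here on, the derivative in $\theta$.

\medskip
\noindent\textbf{Step 6. The trace is locally a plane wave.}
Let $q=F'-\ii E\overline bF$, and let $\mathcal M$ be the Hardy--Littlewood maximal operator. By \eqref{odeF},
\[
\int_\T\big(1+\mathcal MF+W_1^{-1}\mathcal Mq\big)^2\le C\int_\T|F|^2 .
\]
So there is $\theta_0$ at which $1+\mathcal MF+W_1^{-1}\mathcal Mq\le C|F|$. We divide $F$ by $F(\theta_0)$. This preserves \eqref{gapF} and the bound $\|F\|_\T\le C$, and gives
\[
F(\theta_0)=1,\qquad\mathcal MF(\theta_0)\le C,\qquad\mathcal Mq(\theta_0)\le CW_1 .
\]
Let $\zeta=E\,\overline{b(\theta_0)}$. Since $b$ is Lipschitz and $\Lambda\le W_1^2$,
\begin{equation}\label{frozen}
\int_{\theta_0-s}^{\theta_0+s}|F'-\ii\zeta F|\le C(W_1s+\Lambda s^2)\le CW_1s,\qquad0<s\le1/W_1 .
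\end{equation}
Choose $s_1=c/W_1$ so that this is at most $1/2$ for $s=s_1$. Variation of constants gives $|F(\theta_0+s)|\ge\frac12\e^{|s\Im\zeta|}$ when $|s|\le s_1$ and $s\Im\zeta\le0$. Together with $\mathcal MF(\theta_0)\le C$, this forces $|\Im\zeta|\le CW_1$. Hence \eqref{frozen} remains true with $\xi_0=\Re\zeta$ in place of $\zeta$, and
\begin{equation}\label{plane}
|F(\theta_0+s)-\e^{\ii\xi_0s}|\le CW_1|s|,\qquad|s|\le s_1 .
\end{equation}

\medskip
\noindent\textbf{Step 7. Conclusion.}
For $f=\sum_jf_j\e^{\ii j\theta}$, $k\in\R$ and $B>0$, define
\[
\mathcal G_B[f](k)=\sum_jf_j\e^{\ii j\theta_0}\e^{-(j-k)^2/B^2}
=\frac B{2\sqrt\pi}\int_\R f(\theta_0+s)\,\e^{-\ii ks-B^2s^2/4}\dd s .
\]
We only use widths with $cn^{3/4}\le B\le C\Lambda^{3/4}$. Then $B/W_1$ and $n/B$ exceed a positive power of $M$. Consequently, if $\|f\|_\T\le C$, the region $|s|>s_1$ in the integral and the terms $|j-k|\ge n/8$ in the sum contribute $O(M^{-\infty})$.

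By \eqref{plane}, $\mathcal G_B[F](\xi_0)=1+o(1)$. All frequencies of $F$ exceed $n$, so $\xi_0\ge7n/8$. Also $\xi_0\le C\Lambda$. Apply (H3) at $\theta_0$ with $\xi=\xi_0-n/2$. By \eqref{beta}, $\xi^\gamma\le n/8$ for large $M$. The resulting $\eta$ therefore satisfies
\[
3n/8\le\eta\le C\Lambda,\qquad k_0:=\xi_0-\eta\in[3n/8,n/2].
\]
With $B=\eta^{3/4}$, assumption (H3) reads
\begin{equation}\label{lower}
|\mathcal G_B[b](\eta)|\ge\eta^{-\sigma-1/5}\ge cM^{-\sigma-1/5-(\sigma+1)\beta}.
\end{equation}

We now evaluate $I=\mathcal G_B[\overline bF](k_0)$ in two ways. By \eqref{gapF} and the Cauchy--Schwarz inequality, $|I|\le CB^{1/2}M^{4\beta}d^{\sigma+1}$. On the other hand, $\mathcal G_B[\overline{b^\flat}F](k_0)$ and $\mathcal G_B[b^\flat](\eta)$ are $O(M^{-\infty})$, because of the location of their frequencies. Inserting \eqref{plane} in the integral defining $\mathcal G_B[\overline{b^\sharp}F](k_0)$, we find
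\[
I=\overline{\mathcal G_B[b](\eta)}+O(d^\sigma W_1/B).
\]
It follows that
\[
|\mathcal G_B[b](\eta)|\le Cd^\sigma\big(B^{1/2}M^{4\beta}d+W_1/B\big)\le CM^{-\sigma-1/4+(\sigma+4)\beta}.
\]
By \eqref{beta}, this contradicts \eqref{lower} when $M$ is large.
\end{proof}

\section{The minimal time of null controllability}\label{sec4}

We now compare the weak norm with the norm of $\mathbb L^2$. The comparison rests on the growth of the eigenfunctions in the strip.

\begin{lemma}\label{growth}
Assume {\rm(H1)} and {\rm(H2)}. Each $\phi_l(r,\cdot)$ extends holomorphically to $\mathbb S_a$, and
\[
|\phi_l(r,\theta)|\le C(1+\mu_l)^3\,\e^{\mu_l|\Im\ell(\theta)|},\qquad0\le r\le1,\quad\theta\in\mathbb S_a .
\]
\end{lemma}

\begin{proof}
Write $\mu=\mu_l$. As $\phi_l$ is real, it suffices to treat the lower half of the strip. Since $\phi_l$ is real-analytic on $\overline\D$, it extends to some thinner strip, uniformly in $r$. For fixed $\theta$, set
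\[
\phi(x,y)=\phi_l(\e^{-x},\theta-\ii y),\qquad Z=(\partial_y+\partial_x)\phi,\qquad p(x,y)=\e^{-2x}m(\e^{-x},\theta-\ii y).
\]
By the identity theorem, \eqref{disc} persists wherever the extension exists. It becomes the wave equation $(\partial_y-\partial_x)Z=\mu p\phi$ for $x>0$, with $\partial_y\phi=\mu\rho\phi+Z$ at $x=0$. Integration along characteristics gives, with $s=\min(x,y)$,
\begin{equation}\label{volterra}
\begin{aligned}
Z(x,y)&=Z(x+y,0)+\mu\int_0^y(p\phi)(x+y-y',y')\dd y',\\
\phi(0,y)&=\phi(0,0)+\int_0^y\big(\mu\rho(\theta-\ii y')\phi(0,y')+Z(0,y')\big)\dd y',\\
\phi(x,y)&=\phi(x-s,y-s)+\int_0^sZ(x-y',y-y')\dd y' .
\end{aligned}
\end{equation}
By Picard iteration, this Volterra system has a unique bounded continuous solution for bounded continuous data at $y=0$. The solution is holomorphic in $\theta$ if the data and the coefficients are.

Suppose that the pair $(\phi,Z)$ has been extended to $-y_0<\Im\theta<0$, where $y_0<a$. For $\theta$ in this strip, solve \eqref{volterra} up to a fixed $y<\min(y_0,a-y_0)$. By uniqueness, the result agrees with the known extension at $\theta-\ii y$ whenever that point lies in the strip. So it continues the pair to $\Im\theta>-y_0-y$. Repeating this, we reach the whole half-strip.

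Now let $\theta$ be real and $\Theta(y)=\int_0^y\Re\rho(\theta-\ii y')\dd y'=-\Im\ell(\theta-\ii y)$. Put
\[
K=\|\phi_l\|_{C^1(\overline\D)},\qquad A(y)=\sup_{x\ge0,\ 0\le y'\le y}\e^{-\mu\Theta(y')}|\phi(x,y')| .
\]
Since $\Theta'\ge c>0$, we have $\mu\int_0^y\e^{\mu\Theta}\le C\e^{\mu\Theta(y)}$. The first equation of \eqref{volterra} thus gives $|Z(x,y)|\le C\e^{\mu\Theta(y)}(K+A(y))$. We solve the second equation by variation of constants and insert the result in the third. This yields $A(y)\le CK+C\int_0^yA$. Gronwall's lemma and \eqref{rough} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(i)}]
Let $v\in\mathcal E$. By \eqref{disc},
\[
\langle v,\phi_l\rangle=\int_\D Sv\;S^{-1}(m\phi_l)+\int_\T Sv\;S^{-1}(\rho\phi_l).
\]
A bounded periodic holomorphic function $f$ on $\mathbb S_a$ satisfies $\|S^{-1}f\|_\T\le C\sup|f|$. Hence Lemma \ref{growth} gives $|\langle v,\phi_l\rangle|\le C(1+\mu_l)^3\e^{T_*\mu_l}\|v\|_*$. By \eqref{rough},
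\begin{equation}\label{smoothing}
\|\e^{-(T_*+t)L}v\|\le Ct^{-C}\|v\|_*,\qquad0<t\le1 .
\end{equation}

Let $T>T_*$, $t=\min(T_0,(T-T_*)/4)$ and $0\le s\le t$. We apply \eqref{smoothing} to $\e^{-(t+s)L}v$, and Proposition \ref{obs} to $\e^{-sL}v$ with time $t$. Since the semigroup is contractive on $\mathbb L^2$,
\begin{equation}\label{final}
\|\e^{-TL}v\|^2\le K^2\sum_{\tau_i\le2t}i^{-2}\|\e^{-(\tau_i+s)L}v\|_{L^2(\omega)}^2,\qquad K=Ct^{-C}\exp(t^{-1/\beta}).
\end{equation}
By density, this holds for all $v\in\mathbb L^2$.

Take $s=0$. By the Riesz representation theorem, for each $\Psi^0$ there are $h_i\in L^2(\omega)$ with $\sum_ii^2\|h_i\|_{L^2(\omega)}^2\le K^2\|\Psi^0\|^2$ and
\[
\langle\e^{-TL}v,\Psi^0\rangle+\sum_{\tau_i\le2t}\big\langle\e^{-\tau_iL}v,(\mathbf 1_\omega h_i,0)\big\rangle=0\qquad\text{for all }v\in\mathbb L^2 .
\]
By \eqref{duhamel}, the impulses $h_i$ at the instants $T-\tau_i$ steer $\Psi^0$ to zero. Moreover, $\sum_i\|h_i\|_{L^2(\omega)}\le2K\|\Psi^0\|$.

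Integrating \eqref{final} over $s\in(0,t)$ gives
\[
\|\e^{-TL}v\|^2\le\frac{2K^2}t\int_0^T\|\e^{-sL}v\|_{L^2(\omega)}^2\dd s .
\]
The same duality argument then provides a null control for \eqref{sys} with the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(ii)}]
Suppose that one of the two systems is null controllable at a time $T<T_*$. By \eqref{duhamel} and the uniform boundedness principle,
\begin{equation}\label{supobs}
\|\e^{-TL}v\|\le C\sup_{0\le t\le T}\|\e^{-tL}v\|_{L^2(\omega)},\qquad v\in\mathbb L^2 .
\end{equation}
Choose $a'<a$ and $T'$ with $T<T'<\sup_{\mathbb S_{a'}}|\Im\ell|$. Assumptions (H1) and (H2) hold with $a'$ in place of $a$. In this proof, $\|\cdot\|_*$ denotes the weak norm associated with $a'$.

\medskip
\noindent\textbf{Step 1.} We apply \eqref{supobs} to $\e^{-(T'-T)L}v$. Then we use Lemma \ref{interior}, with $r_1=\e^{-a}<\e^{-a'}$, and Lemma \ref{sector}. This gives $\|\e^{-T'L}v\|\le C\|v\|_*$ on $\mathcal E$, hence on $H^1(\D)$. In particular,
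\[
\Big|\int_\D\nabla v\cdot\nabla\phi_l\Big|=\mu_l\,|\langle v,\phi_l\rangle|\le C\mu_l\,\e^{T'\mu_l}\|v\|_* .
\]
Let $f_l=\phi_l(1,\cdot)$. Taking $v=r^{|j|}\e^{-\ii j\theta}$ with $j\ne0$, we see that the $j$-th Fourier coefficient of $f_l$ is $O(\mu_l\e^{T'\mu_l-a'|j|})$. The mean of $f_l$ is bounded. Therefore $|f_l|\le C(1+\mu_l)\e^{T'\mu_l}$ on each compact subset of $\mathbb S_{a'}$.

\medskip
\noindent\textbf{Step 2.} Consider the holomorphic functions $\e^{-\ii\mu_l\ell}f_l$ in the strip $-a'<\Im\theta<0$. By Lemma \ref{growth}, they are $O((1+\mu_l)^3)$. This strip contains a closed disc on which $-\Im\ell>T'$, and there they are $O(\e^{-c\mu_l})$ by Step 1. By the two-constants theorem, they are exponentially small on every compact subset of the strip.

For small $y_0>0$, the equation $\Im\ell=-y_0$ defines a periodic curve close to $\R$. We have shown that $|f_l|\le C\e^{(1-c_0)y_0\mu_l}$ on this curve, for some $c_0\in(0,1)$. Let $k$ be a positive multiple of $2\pi/|\Gamma|$. Moving the contour to the curve, we get
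\[
\Big|\int_\T f_l\,\e^{-\ii k\ell}\rho\dd\theta\Big|\le C\e^{-ky_0+(1-c_0)y_0\mu_l}\le C\e^{-c_0^2y_0k}\qquad\text{if }\mu_l\le(1+c_0)k .
\]
By \eqref{rough}, the projection of $(0,\e^{\ii k\ell})\in\mathbb L^2$ on the eigenvalues at most $(1+c_0)k$ tends to zero as $k\to\infty$.

\medskip
\noindent\textbf{Step 3.} Near $\Gamma$, use as coordinates the arc length $\ell$ and the distance $s$ to $\Gamma$. Let $w_k=\chi(s)\e^{-ks+\ii k\ell}$, where $\chi$ is a fixed cutoff equal to $1$ near $0$. Then
\[
\|w_k\|_{L^2(\Omega)}\to0,\qquad\|w_k\|_{L^2(\Gamma)}^2=|\Gamma|,\qquad\int_\Omega|\nabla w_k|^2=k|\Gamma|+O(1).
\]
But Step 2 and the spectral theorem give $\int_\Omega|\nabla w_k|^2\ge(1+c_0)k(|\Gamma|-o(1))$. This is a contradiction.
\end{proof}

\section{Explicit and random domains}\label{sec5}

\begin{proof}[Proof of Theorem \ref{examples}]
\textbf{Step 1. The domains.} Both series converge uniformly on $\overline{\mathbb S_a}$, so (H1) holds for small $\varepsilon$. Let $H$ be holomorphic in $\D$, with $\Re H=\log\rho$ on the unit circle and $\Im H(0)=\arg\Phi_0'(0)$. Set $\Phi(z)=\Phi_0(0)+\int_0^z\e^{H}$. As $\varepsilon\to0$, this map converges to $\Phi_0$ uniformly near $\overline\D$. For small $\varepsilon$ it is therefore injective near $\overline\D$, and $\Phi(\D)$ is an analytic Jordan domain with density $\rho$. It is convex if $\Phi_0(z)=z$.

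The contributions to $b_j$ of $\rho_0$, and of the negative frequencies of the series, decay exponentially in $|j|$. They affect neither (H2) nor the estimates below.

\medskip
\noindent\textbf{Step 2. The series \eqref{gap}.} The remaining coefficients are $\frac\varepsilon2k^{-10}$, at the frequencies $k^6$. Their sum over $2^i\le k^6<2^{i+1}$ is $O(2^{-3i/2})$, so (H2) holds with $\sigma=3/2$. For large $\xi$, the interval $[\xi,\xi+\xi^{6/7}]$ contains a sixth power $\eta$. All other sixth powers are at distance at least $\eta^{5/6}$ from it. Hence the sum in (H3) has modulus $\frac\varepsilon2\eta^{-5/3}(1+o(1))$, uniformly in $\theta$. Since $5/3<3/2+1/5$, assumption (H3) holds.

If $\rho_0=1$, the maximum in \eqref{Tstar} is attained at $\theta=0$, which gives \eqref{explicit}. Given $T>0$, one small $\varepsilon$ is admissible for all $a\in[T/2,T]$. The intermediate value theorem then provides $a$ with $T_*=T$.

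\medskip
\noindent\textbf{Step 3. The series \eqref{random}.} The remaining coefficients are $\frac\varepsilon2j^{-2}\e^{\ii\vartheta_j}$. By the Salem--Zygmund inequality \cite[Chapter 6]{Ka}, almost surely the $i$-th dyadic block is $O(2^{-3i/2}\sqrt i\,)$ in the uniform norm. So (H2) holds with $\sigma=29/20$.

For a large integer $\xi$, let $\eta_k=\xi+k\xi^{4/5}$, where $1\le k\le\xi^{1/10}$. Restrict the sum in (H3) at $\eta_k$ to the indices $|j-\eta_k|<\xi^{4/5}/2$; this changes it by $O(\xi^{-\infty})$. For fixed $\theta$, the restricted sums $X_k$ are independent, with
\[
\mathbb E|X_k|^2\asymp\xi^{-13/4},\qquad\mathbb E|X_k|^4\le2\big(\mathbb E|X_k|^2\big)^2 .
\]
By the Paley--Zygmund inequality, $\max_k|X_k|\ge c\xi^{-13/8}$ outside an event of probability at most $\exp(-c\xi^{1/10})$. We take a union bound over a grid in $\theta$ of mesh $\xi^{-2}$. Since $|\partial_\theta X_k|\le C\xi^{-1/4}$, the lower bound extends to all $\theta$, with a smaller constant. Finally, $13/8<29/20+1/5$. The Borel--Cantelli lemma gives (H3) almost surely, with $\gamma=19/20$.
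\end{proof}

\section{Conclusions and remarks}\label{sec6}

For analytic planar domains satisfying (H1)--(H3), the heat equation with dynamic boundary conditions can be controlled without surface diffusion from any open set that meets the core. For subsets of the core the minimal time is \eqref{Tstar}, for distributed and for impulse controls. For these domains and control regions, the expectation stated in \cite{CM} is correct for $T>T_*$ and fails for $T<T_*$.

Several questions are not settled here. We do not decide the case $T=T_*$, and we do not claim that the exponent $1/\beta$ in the cost is optimal. Control regions contained in the collar $\Omega\setminus\Omega_a$, and controls on a part of $\Gamma$, are not covered. The sector condition in (H1) is used to bound the semigroup in the weak norm, and we do not know how far it can be relaxed. Finally, the proof relies on a conformal map and does not apply in dimension three or more.

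\begin{thebibliography}{99}

\bibitem{BCG} K. Beauchard, P. Cannarsa and R. Guglielmi, \emph{Null controllability of Grushin-type operators in dimension two}, J. Eur. Math. Soc. 16 (2014), 67--101.

\bibitem{BG} O. P. Bruno and J. Galkowski, \emph{Domains without dense Steklov nodal sets}, J. Fourier Anal. Appl. 26 (2020), Paper 45.

\bibitem{CGMZ1} S. E. Chorfi, G. El Guermai, L. Maniar and W. Zouhair, \emph{Logarithmic convexity and impulsive controllability for the 1-D heat equation with dynamic boundary conditions}, arXiv:2203.10532.

\bibitem{CGMZ2} S. E. Chorfi, G. El Guermai, L. Maniar and W. Zouhair, \emph{Impulse null approximate controllability for heat equation with dynamic boundary conditions}, arXiv:2202.13732.

\bibitem{CGMZ3} S. E. Chorfi, G. El Guermai, L. Maniar and W. Zouhair, \emph{Finite-time stabilization and impulse control of heat equation with dynamic boundary conditions}, arXiv:2212.10342.

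\bibitem{CM} S. E. Chorfi and L. Maniar, \emph{Controllability and inverse problems for parabolic systems with dynamic boundary conditions}, arXiv:2409.10302.

\bibitem{DK} M. Duprez and A. Koenig, \emph{Control of the Grushin equation: non-rectangular control region and minimal time}, ESAIM Control Optim. Calc. Var. 26 (2020), Paper 3.

\bibitem{DM} T. Duyckaerts and L. Miller, \emph{Resolvent conditions for the control of parabolic equations}, J. Funct. Anal. 263 (2012), 3641--3673.

\bibitem{GT} J. Galkowski and J. A. Toth, \emph{Pointwise bounds for Steklov eigenfunctions}, J. Geom. Anal. 29 (2019), 142--193.

\bibitem{GW} J. Galkowski and R. P. T. Wang, \emph{Lower bounds on Steklov eigenfunctions for a class of curvilinear polygons}, arXiv:2610.31387.

\bibitem{Ga} P. R. Garabedian, \emph{Partial Differential Equations}, Wiley, New York, 1964.

\bibitem{Ha} W. K. Hayman, \emph{The local growth of power series: a survey of the Wiman--Valiron method}, Canad. Math. Bull. 17 (1974), 317--358.

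\bibitem{Ka} J.-P. Kahane, \emph{Some Random Series of Functions}, 2nd ed., Cambridge University Press, 1985.

\bibitem{Ko} A. Koenig, \emph{Non-null-controllability of the Grushin operator in 2D}, C. R. Math. Acad. Sci. Paris 355 (2017), 1215--1235.

\bibitem{LR} G. Lebeau and L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations 20 (1995), 335--356.

\bibitem{MMS} L. Maniar, M. Meyries and R. Schnaubelt, \emph{Null controllability for parabolic equations with dynamic boundary conditions}, Evol. Equ. Control Theory 6 (2017), 381--407.

\bibitem{Mo} C. B. Morrey, \emph{Multiple Integrals in the Calculus of Variations}, Springer, New York, 1966.

\bibitem{PST} I. Polterovich, D. A. Sher and J. A. Toth, \emph{Nodal length of Steklov eigenfunctions on real-analytic Riemannian surfaces}, J. Reine Angew. Math. 754 (2019), 17--47.

\bibitem{TZ} J. A. Toth and S. Zelditch, \emph{Counting nodal lines which touch the boundary of an analytic domain}, J. Differential Geom. 81 (2009), 649--686.

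\bibitem{Ve} S. Vessella, \emph{A continuous dependence result in the analytic continuation problem}, Forum Math. 11 (1999), 695--703.

\end{thebibliography}

\end{document}
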